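# Sampling Permutations for Shapley Values of Tree Ensembles: Optimal Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are often estimated by averaging marginal contributions over $n$ permutations of the features. We ask how much a careful choice of permutations can improve on the Monte Carlo rate $n^{-1/2}$ when the number of features is unrestricted. We answer this for ensembles of trees of depth $k\ge3$, with error measured relative to the sum of the absolute leaf values. Among model-independent rules whose weights have bounded absolute sum, the optimal $L^p$ error for $1<p<2$ is, up to constant factors,

$$n^{-1/p}e^{\Theta(k)}\quad(k\le\log n),\qquad n^{-1/2}\exp\Big(-\Theta\Big(\frac{\log n}{\log(2+k/\log n)}+\sqrt{\log n}\Big)\Big)\quad(k\ge\log n).$$

One unbiased, equal-weight sampler attains both bounds. The optimal mean absolute error of such rules is $n^{-1+o(1)}$ exactly when $k=o(\log n)$. For fixed depth, extrapolation and a median of five runs give root mean squared error $O(1/n)$ in every dimension. In high dimension this is optimal among all estimators that choose their coalitions in advance, and no model-independent weighted average over permutations achieves it.

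**Keywords:** Shapley values, quasi-Monte Carlo, tree ensembles, minimax rates

## 1. Introduction

The value of Shapley (1953) attributes a prediction to $d$ features by averaging each feature's marginal contribution over all $d!$ orderings. For a black-box model this average has to be sampled, and each sampled permutation costs about $d$ model evaluations. Independent sampling gives an error of order $n^{-1/2}$.

Mitchell, Cooper, Frank and Holmes (2022) brought quasi-Monte Carlo ideas to this problem, using kernel herding, Bayesian quadrature and point sets on the sphere. Their rate $O(1/n)$ for herding has a constant that is not controlled in $d$. In their experiments the kernel methods lost their advantage on the higher-dimensional datasets, and they left the role of dimension open.

We determine the best rate that permutation sampling can guarantee independently of dimension for tree ensembles, their main test case. The rate is governed by the ratio of the tree depth to $\log n$. It also depends on how error is measured. In high dimension, no choice of permutations and weights improves the order of the worst-case root mean squared error (RMSE). The mean absolute error on shallow trees can nevertheless be reduced from $n^{-1/2}$ to $1/n$, by confining almost all of the variance to rare events. A median then removes those events.

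Section 3 analyses a sampler that sorts the coordinates of a random digital net. Section 4 proves lower bounds for all competing rules, and Section 5 combines the two. The contributions are:

- Upper and lower bounds at every depth $k\ge3$, matching up to constants in the exponents, for the $L^p$ error ($1<p<2$) of rules with weights of bounded absolute sum (Theorem 10). At unrestricted depth the best gain over Monte Carlo is a factor $\exp(\Theta(\sqrt{\log n}))$.
- A threshold at depth $\log n$ for the mean absolute error of these rules. The optimal exponent is $1$ well below it and $1/2$ well above it (Corollary 11).
- For fixed depth, a permutation estimator with dimension-free RMSE $O(1/n)$, and a matching high-dimensional lower bound for every non-adaptive estimator, linear or not (Theorems 6 and 9).

## 2. Background and Related Work

### 2.1 Notation

The features are $[d]=\{1,\dots,d\}$, and $P_i(\sigma)$ is the set of features preceding $i$ in $\sigma\in\mathfrak S_d$. Logarithms are natural. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The sample size $n=2^\ell\ge4$ is a power of two, and

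$$G(n,k)=\frac{\log n}{\log(2+k/\log n)}+\sqrt{\log n}.$$

### 2.2 Shapley Values and Tree Ensembles

For a game $v:2^{[d]}\to\mathbb R$, put

$$\Delta_iv(\sigma)=v(P_i(\sigma)\cup\{i\})-v(P_i(\sigma)),\qquad \operatorname{Sh}_i(v)=\frac1{d!}\sum_{\sigma}\Delta_iv(\sigma).$$

A *leaf* of depth $|A|+|B|$ is a game

$$u_{A,B}(S)=\mathbf 1[A\subseteq S,\ B\cap S=\emptyset],\qquad A\cap B=\emptyset.$$

We write $u_A=u_{A,\emptyset}$. For $i\in A$ we have $\operatorname{Sh}_i(u_A)=1/|A|=\int_0^1\theta^{|A|-1}d\theta$. Let $V_k(v)$ be the least value of $\sum_\nu|c_\nu|$ over representations $v=\sum_\nu c_\nu u_\nu$ by leaves of depth at most $k$.

Suppose a tree ensemble is explained by replacing absent features with those of a background row. A given terminal node is then either unreachable, or reached exactly when certain features on its path are present and certain others are absent. So for trees of depth at most $k$, $V_k(v)$ is at most the sum of the absolute leaf values. Averaging over background rows preserves this bound.

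### 2.3 Permutation Rules

A *permutation rule* of size $n$ is a random list of permutations $\sigma_t$ and real weights $w_t$, chosen without reference to the game. Its estimate is

$$\widehat{\operatorname{Sh}}_i(v)=\sum_{t=1}^n w_t\,\Delta_iv(\sigma_t).$$

Monte Carlo sampling (Castro et al., 2009), antithetic sampling and all four methods of Mitchell et al. (2022) have this form. We call a rule *stable* if $\sum_t|w_t|\le10$ always. Every average with non-negative weights is stable. Our main object is

$$\mathcal E_p(n,k)=\sup_d\ \inf_{\text{stable rules}}\ \max_{u,\,i}\ \big\|\widehat{\operatorname{Sh}}_i(u)-\operatorname{Sh}_i(u)\big\|_{L^p},$$

where $u$ ranges over leaves of depth at most $k$. By the triangle inequality, $\mathcal E_p(n,k)$ is the best dimension-free constant $D$ in the Koksma–Hlawka type bound

$$\big\|\widehat{\operatorname{Sh}}_i(v)-\operatorname{Sh}_i(v)\big\|_{L^p}\le D\cdot V_k(v).$$

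### 2.4 Regression and Exact Methods

Several recent estimators fit a surrogate game (Musco and Witter, 2025; Witter et al., 2025; Fumagalli et al., 2026), and their accuracy depends on how well it fits. Sparse transforms recover the whole game when it has few interactions (Kang et al., 2024; Erginbas et al., 2026). For interactions of fixed order $k$, exact values can be computed from $O(d^{\lceil k/2\rceil})$ evaluations (Hu and Wang, 2023), and this many are necessary (Uribarri and Matakos, 2026). Theorems 6 and 9 give the optimal non-adaptive error below that budget.

### 2.5 Random Digital Nets

Medians of randomised digital nets can converge much faster than their means (Pan and Owen, 2023; Goda et al., 2022). The net used below is the completely random design of Pan (2024). Pan (2025) proves dimension-independent rates for continuous integrands with decaying mixed variations, and Chen et al. (2024) obtain a rate near $1/n$ for absolutely convergent Fourier series. Neither class contains our integrands, which jump across the hyperplanes $x_i=x_j$. Ordering items by hashed keys is familiar from min-wise hashing (Broder et al., 2000).

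## 3. Sampling Permutations from a Random Net

> **Algorithm 1: Net permutations**
>
> 1. For each feature $j$ and digit $l\ge1$, draw independent uniform $a_{jl}\in\mathbb F_2^\ell$ and $b_{jl}\in\mathbb F_2$.
> 2. For each $z\in\mathbb F_2^\ell$, give feature $j$ the key $x_j(z)\in[0,1]$ whose $l$-th binary digit is $\langle a_{jl},z\rangle+b_{jl}$.
> 3. Return the permutations $\sigma_z$ that sort the features by key, each with weight $1/n$.

Digits are needed only until all ties are resolved, which takes $O(\log(nd))$ digits with high probability.

**Proposition 1.** *For every game, Algorithm 1 is unbiased and has the same variance as independent sampling.*

*Proof.* For $z\ne z'$, the pair $(\langle a_{jl},z\rangle+b_{jl},\ \langle a_{jl},z'\rangle+b_{jl})$ is uniform on $\mathbb F_2^2$. Hence the points $x(z)$ are uniform and pairwise independent. ∎

For a function $f$ of the keys, write $\operatorname{Err}(f)=\frac1n\sum_zf(x(z))-\int f$. Pairwise independence gives

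$$\|\operatorname{Err}(f)\|_{L^2}\le n^{-1/2}\Big(\int f^2\Big)^{1/2}.\tag{1}$$

If $f$ depends on finitely many digits, it has a Walsh expansion $f=\sum_h\hat f(h)(-1)^{\langle h,x\rangle}$, where $x$ is read as a vector of digits. The next lemma is a moment form of the aliasing argument in Pan and Owen (2023) and Pan (2025).

**Lemma 2.** *For such $f$ and $1\le p\le2$, $\ \|\operatorname{Err}(f)\|_{L^p}\le n^{-1/p}\|\hat f\|_p$.*

*Proof.* Let $Z$ be the set of $h\ne0$ with $\sum_{j,l}h_{jl}a_{jl}=0$. Averaging over $z$ gives $\operatorname{Err}(f)=\sum_{h\in Z}\hat f(h)(-1)^{\langle h,b\rangle}$. The signs are orthonormal functions of $b$, so

$$\mathbb E_b|\operatorname{Err}(f)|^p\le\Big(\sum_{h\in Z}\hat f(h)^2\Big)^{p/2}\le\sum_{h\in Z}|\hat f(h)|^p.$$

Each $h\ne0$ lies in $Z$ with probability $1/n$. ∎

The indicator $f$ of an affine subspace of codimension $c$ has $2^c$ non-zero Walsh coefficients, each of modulus $2^{-c}$. Thus

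$$\|\hat f\|_p=2^{-c(1-1/p)}.\tag{2}$$

Fix a leaf $u$ of depth $\kappa\le k$ and a feature $i$. If the leaf does not involve $i$, the error is zero. Otherwise $\Delta_iu=\pm g$, where $g$ is the indicator that each of the leaf's other $\kappa-1$ features lies on a prescribed side of $i$. The rest of this section concerns this function $g$.

### 3.1 Shallow Trees

**Theorem 3.** *Let $1<p\le2$ and $\rho=(2^{1-1/p}-1)^{-1}$. On every leaf of depth at most $k$, in any dimension, Algorithm 1 has $L^p$ error at most $\rho^{k-1}n^{-1/p}$. If $k\le\log n$, its mean absolute error is at most $(5\log n/k)^k/n$.*

*Proof.* For each other feature $j$ of the leaf, let $l_j$ be the first digit at which $x_j$ and $x_i$ differ. Splitting by these values gives $g=\sum_{\mathbf l}g_{\mathbf l}$ almost everywhere.

The event indicated by $g_{\mathbf l}$ says that, for each $j$, the two keys agree before digit $l_j$ and take prescribed values at that digit. It is empty or an affine subspace. Given $x_i$, it fixes $l_j$ digits of each $x_j$, so its codimension is at least $\sum_jl_j$. Lemma 2 and (2) give

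$$\|\operatorname{Err}(g)\|_{L^p}\le n^{-1/p}\Big(\sum_{l\ge1}2^{-l(1-1/p)}\Big)^{\kappa-1}\le\rho^{k-1}n^{-1/p}.$$

For the second claim choose $p$ with $1-1/p=k/(2\log n)$. Then $n^{-1/p}=e^{k/2}/n$ and $\rho\le3\log n/k$. ∎

The bound also applies to some models with interactions of every order.

**Corollary 4.** *Consider a feed-forward network with $L$ layers and an entire activation function, such as GELU. Suppose the instance and the background rows lie in $[-1,1]^d$, and the weights and bias of each neuron have absolute sum at most $B$. For $1<p\le2$, Algorithm 1 satisfies $\mathbb E\|\widehat{\operatorname{Sh}}-\operatorname{Sh}\|_1\le Cn^{-1/p}$, where $C$ depends only on $p$, $L$, $B$ and the activation.*

*Proof.* Expand the game as $v=\sum_Tm_Tu_T$ and put $\|v\|_*=\sum_T|m_T|(2\rho)^{|T|}$. By Theorem 3, the error is at most $n^{-1/p}\sum_T|m_T||T|\rho^{|T|-1}\le n^{-1/p}\|v\|_*$.

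The norm is submultiplicative because $u_Tu_{T'}=u_{T\cup T'}$. For one background row, each input coordinate has norm at most $1+4\rho$. Let the activation be $\sum_s\alpha_st^s$. If the inputs of a neuron have norm at most $M$, where $M\ge1$, its output has norm at most $\sum_s|\alpha_s|(BM)^s<\infty$. Induct over the layers and average over the rows. ∎

The constant $C$ can grow very rapidly with $L$.

### 3.2 Deep Trees

Theorem 3 gives nothing once $k$ is a large multiple of $\log n$. The same sampler still improves on the Monte Carlo rate there.

**Theorem 5.** *For $1\le p<2$ there is $c_p>0$ such that, on every leaf of depth at most $k$ and in any dimension, Algorithm 1 has $L^p$ error at most $4n^{-1/2}e^{-c_pG(n,k)}$.*

The proof is in Appendix A. It applies Lemma 2 with an exponent just below $2$, where each additional feature increases the Walsh norm by a factor exponentially close to $1$.

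### 3.3 Extrapolated Riffle Shuffles

At fixed depth, signed weights remove the logarithms from Theorem 3. For $0\le m<k$, sort by only the first $m$ digits of the keys, breaking ties by feature index. Each resulting permutation is an inverse riffle shuffle with $2^m$ piles, whose law depends polynomially on $2^{-m}$ (Bayer and Diaconis, 1992). We apply Richardson extrapolation to this dependence. Define $\gamma_m$ by

$$\sum_{m=0}^{k-1}\gamma_mX^m=\prod_{s=1}^{k-1}\frac{2^sX-1}{2^s-1},$$

and give weight $\gamma_m/n$ to each of the $n$ permutations at level $m$. This rule has size $kn$. It is stable, since $\sum_m|\gamma_m|\le\prod_{s\ge1}\frac{2^s+1}{2^s-1}<10$.

**Theorem 6.** *In any dimension, the extrapolated rule has mean absolute error at most $10k^{k-1}/n$ on every leaf of depth at most $k$. The coordinatewise median $\widetilde{\operatorname{Sh}}$ of five independent runs satisfies*

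$$\big(\mathbb E\|\widetilde{\operatorname{Sh}}(v)-\operatorname{Sh}(v)\|_1^2\big)^{1/2}\le\frac{40k^k}{n}\,V_k(v).$$

*Proof.* Let $\tilde g_m$ be the indicator corresponding to $g$ at level $m$, and put $h=2^{-m}$. Condition on $x_i\in[\theta,\theta+h)$, where $\theta=ch$. Each other feature falls on its prescribed side independently, with probability $\theta$, $\theta+h$, $1-\theta$ or $1-\theta-h$. The product of these probabilities is a polynomial in $(\theta,h)$ of degree at most $k-1$, the same for every $m$.

By Faulhaber's formula, $h\sum_{0\le c<1/h}(ch)^s$ is a polynomial in $h$ of degree at most $s$ with constant term $1/(s+1)$. So $\int\tilde g_m$ is a polynomial in $h$ of degree at most $k-1$ with constant term $\int g$. Since $\sum_m\gamma_m2^{-ms}=\mathbf 1[s=0]$ for $0\le s<k$, the error of the rule is $\pm\sum_m\gamma_m\operatorname{Err}(\tilde g_m)$.

Split $\tilde g_m$ as in Theorem 3, with $l_j\in\{1,\dots,m,\text{tie}\}$. This gives at most $k^{k-1}$ affine subspaces. Lemma 2 with $p=1$ proves the first claim. A leaf involves at most $k$ features, so the mean absolute errors $\varepsilon_i$ on a game $v$ satisfy $\sum_i\varepsilon_i\le10k^kV_k(v)/n$.

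The median for feature $i$ errs by more than $t$ only if three of the five runs do. By Markov's inequality this has probability at most $10(\varepsilon_i/t)^3$. Its mean squared error is therefore at most

$$\int_0^\infty2t\min\{1,10(\varepsilon_i/t)^3\}\,dt=3\cdot10^{2/3}\varepsilon_i^2\le16\varepsilon_i^2.$$

The triangle inequality in $L^2$ completes the proof. ∎

## 4. Lower Bounds

We use the averaging principle of Bakhvalov (1959). If every realisation of a rule has large mean error on a fixed distribution of games, then the randomised rule has large error on some game.

For a family $\mathcal A$ of $r$-element sets, let $\Gamma_{AB}=1/(|A\cup B|+1)=\int_0^1\theta^{|A\cup B|}d\theta$. In the identity

$$\theta^{|A\cup B|}=\sum_C\theta^{2r-|C|}(1-\theta)^{|C|}\,\mathbf 1[C\subseteq A]\,\mathbf 1[C\subseteq B],$$

each term is a positive semidefinite matrix. Keeping the terms with $|C|=r$ gives

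$$\Gamma\succeq\eta_rI,\qquad\eta_r=\frac{(r!)^2}{(2r+1)!}.\tag{3}$$

### 4.1 Rules with Arbitrary Weights

The first bound is a quantitative form of the rank argument used for orthogonal arrays (Rao, 1947) and min-wise independent families (Itoh et al., 2003).

**Proposition 7.** *Let $r\ge1$, $\binom{d-1}r\ge2n$ and $1\le p\le2$. Every permutation rule of size $n$, stable or not, has $L^p$ error at least $\frac14\eta_rn^{-1/p}$ on some leaf of depth at most $2r+1$.*

*Proof.* Fix $i$, a realisation of the rule, and a family $\mathcal A$ of $2n$ sets of size $r$ avoiding $i$. Put $y_t=(\mathbf 1[A\subseteq P_i(\sigma_t)])_{A\in\mathcal A}$. The errors for feature $i$ on the leaves $u_{A\cup B\cup\{i\}}$ form the matrix $E=\Gamma-\sum_tw_ty_ty_t^T$.

Let $\Pi$ be the orthogonal projection onto the complement of the span of the $y_t$. Then $\langle\Pi,E\rangle\ge\eta_rn$ by (3). The entries of $\Pi$ have modulus at most $1$ and their squares sum to at most $2n$. With $1/p+1/q=1$, their $\ell_q$ norm is thus at most $(2n)^{1/q}$. Hölder's inequality gives

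$$\Big(\frac1{(2n)^2}\sum_{A,B}|E_{AB}|^p\Big)^{1/p}\ge\frac{\eta_r}2(2n)^{-1/p}.\qquad∎$$

In particular, when $d>2n$, herding, Bayesian quadrature, orthogonal codes and Sobol permutations each have RMSE at least $1/(24\sqrt n)$ on some leaf of depth at most three.

### 4.2 Dependence on Depth

Proposition 7 does not strengthen as the depth grows. To capture depth, we run a separate rank argument at each Fourier frequency of a random leaf and combine the results by hypercontractivity. We use Bonami's inequality (O'Donnell, 2014, Theorem 9.21): if $f$ is a polynomial of degree at most $j$ in independent uniform signs and $q\ge2$, then $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$.

**Theorem 8.** *Let $1<p<2$. Let $j\ge1$ and $K$ be integers with $8j\le K\le k-3$ and $N=\binom Kj\le n$. Then*

$$\mathcal E_p(n,k)\ge2^{-16}K^{-8}\Big(\frac{\sqrt{p-1}}8\Big)^jN^{1/p-1/2}\,n^{-1/p}.$$

*Proof.* Put $H=(20K^22^j)^3$ and $M=\lceil2nH/N\rceil\le4nH/N$. Take a feature $i$ and disjoint sets $X$ and $Y$ of $K$ and $M$ further features. Fix a realisation of a stable rule. Let $R_t=X\setminus P_i(\sigma_t)$, and let $y_t\in\{0,1\}^Y$ indicate the features of $Y$ that precede $i$ in $\sigma_t$.

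*The errors.* For $T\subseteq X$, the errors for feature $i$ on the leaves $u_{T\cup\{i,a,b\}}$, with $a,b\in Y$, form the matrix

$$E(T)=\int_0^1\theta^{|T|}\big(\theta^2\mathbf 1\mathbf 1^T+\theta(1-\theta)I\big)d\theta-\sum_tw_t\,\mathbf 1[T\cap R_t=\emptyset]\,y_ty_t^T.\tag{4}$$

Let $T$ be uniformly random. For a $j$-element set $J\subseteq X$, put $\chi_J(T)=(-1)^{|J\cap T|}$. Then

$$\mathbb E\,\chi_J(T)\theta^{|T|}=\Big(\frac{1-\theta}2\Big)^j\Big(\frac{1+\theta}2\Big)^{K-j},\qquad\mathbb E\,\chi_J(T)\mathbf 1[T\cap R=\emptyset]=2^{-|R|}\mathbf 1[J\subseteq R].\tag{5}$$

*The test function.* Call $t$ *short* if $2^{|R_t|}\le H$. Let $\Pi_J$ be the orthogonal projection of $\mathbb R^Y$ onto the complement of the span of $\{y_t:t\text{ short},\ J\subseteq R_t\}$. Each short $t$ is counted for at most $H$ sets $J$, so

$$\sum_J\operatorname{tr}\Pi_J\ge NM-nH\ge NM/2.$$

Define $\Psi(T)=\sum_J\chi_J(T)\Pi_J$. We bound $\mathbb E\langle\Psi,E\rangle$ from below.

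*The exact values.* By (5), the coefficient of $\chi_J$ in the integral in (4) is at least $\lambda I$ in the semidefinite order. Substituting $s=(1-\theta)/2$,

$$\lambda=4\int_0^{1/2}(1-2s)s^{j+1}(1-s)^{K-j}ds\ \ge\ \frac{4(j+1)(K-2j-1)}{(K+1)(K+2)(K+3)N}\ \ge\ \frac2{K^2N}.$$

The first inequality extends the integral to $[0,1]$, which adds a negative amount. The second uses $j\ge1$, $(K-2j-1)/(K+3)\ge5/11$ and $(K+1)(K+2)\le\frac32K^2$. So the integral contributes at least $\lambda NM/2\ge M/K^2$.

*The estimates.* Short indices contribute zero, by (5) and the choice of $\Pi_J$. Suppose $t$ is not short, and let $r=|R_t|$. We have $y_t^T\Pi_Jy_t\le M$, $\binom rj\le2^j(3/2)^r$ and $3/4<2^{-1/3}$. The contribution of $t$ therefore has modulus at most

$$|w_t|\binom rj2^{-r}M\le|w_t|\,2^jH^{-1/3}M=\frac{|w_t|M}{20K^2}.$$

Stability now gives

$$\mathbb E\langle\Psi,E\rangle\ge\frac M{2K^2}.\tag{6}$$

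*The size of the test function.* Each entry $\Psi_{ab}$ is a polynomial of degree at most $j$, with second moment $s_{ab}=\sum_J(\Pi_J)_{ab}^2$. These satisfy $s_{ab}\le N$ and $\sum_{a,b}s_{ab}\le NM$. With $q=p/(p-1)$, Bonami's inequality gives

$$\sum_{a,b}\mathbb E|\Psi_{ab}|^q\le(q-1)^{jq/2}N^{q/2}M.$$

Since $q-1=1/(p-1)$, Hölder's inequality applied to (6) yields

$$\Big(\frac1{M^2}\sum_{a,b}\mathbb E|E_{ab}(T)|^p\Big)^{1/p}\ge\frac{(p-1)^{j/2}}{2K^2N^{1/2}M^{1/p}}.$$

Finally, $M^{1/p}\le4H(n/N)^{1/p}$ and $8K^2H\le2^{16}K^88^j$. All the leaves used have depth at most $K+3\le k$, and their distribution does not depend on the rule. ∎

The dimension used in this proof is polynomial in $n$.

### 4.3 Arbitrary Non-Adaptive Estimators

An estimator is *non-adaptive* if it chooses its coalitions, possibly at random, before seeing any values. Its output may be any measurable, possibly randomised, function of the coalitions and their values. This covers regression and surrogate fitting on a pre-drawn sample. Evaluating $n$ permutations takes at most $nd$ coalitions.

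**Theorem 9.** *Let $r\ge1$, $k\ge2r+1$ and $\binom{\lfloor d/2\rfloor}r\ge4n$. For every non-adaptive estimator using $nd$ coalitions, there is a game with $0<V_k(v)<\infty$ and*

$$\mathbb E\|\widehat{\operatorname{Sh}}(v)-\operatorname{Sh}(v)\|_1\ge\frac{\eta_r}{8n}V_k(v).$$

*Proof.* Let $F$ be a set of $\lceil d/2\rceil$ features, and let $\mathcal A$ be a family of $4n$ sets of size $r$ disjoint from $F$. Draw $A\in\mathcal A$ uniformly and, independently, a standard Gaussian vector $c\in\mathbb R^{F\times\mathcal A}$. Set

$$f=\sum_{j\in F,\ B\in\mathcal A}c_{jB}\,u_{B\cup\{j\}},\qquad v=u_Af.$$

Then $v\ne0$ almost surely, and $\mathbb EV_k(v)\le\sqrt{2/\pi}\cdot4n|F|$. For $i\in F$ we have $\operatorname{Sh}_i(v)=\langle\Gamma'e_{iA},c\rangle$, where $\Gamma'=I\otimes\Gamma$ and $e_{iA}$ is a standard basis vector.

Fix the coalitions. Reveal $A$ and the values of $f$ on them, which determine the values of $v$. The values of $f$ are inner products of $c$ with $nd$ vectors that do not depend on $A$. Let $\Pi$ project onto the orthogonal complement of these vectors, so that $\operatorname{tr}\Pi\ge2n|F|$.

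Given this information, $\operatorname{Sh}_i(v)$ is Gaussian with standard deviation $\|\Pi\Gamma'e_{iA}\|_2\ge\langle e_{iA},\Pi\Gamma'e_{iA}\rangle$. Any estimate has conditional mean absolute error at least $\sqrt{2/\pi}$ times that standard deviation. Sum over $i$, average over $A$ and use (3):

$$\mathbb E\|\widehat{\operatorname{Sh}}-\operatorname{Sh}\|_1\ge\sqrt{\frac2\pi}\,\frac{\operatorname{tr}(\Pi\Gamma')}{4n}\ge\sqrt{\frac2\pi}\,\frac{\eta_r|F|}2\ge\frac{\eta_r}{8n}\,\mathbb EV_k(v).\qquad∎$$

## 5. Evaluation

We now compare the samplers of Section 3 with the limits of Section 4. The comparison is analytical, and we report no experiments.

### 5.1 Stable Rules at Every Depth

**Theorem 10.** *For $1<p<2$ there are constants $c,C>0$, depending only on $p$, such that for all $k\ge3$:*

*(i) if $k\le\log n$, then*
$$c\,e^{ck}\,n^{-1/p}\le\mathcal E_p(n,k)\le e^{Ck}\,n^{-1/p};$$

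*(ii) if $k\ge\log n$, then*
$$c\,e^{-CG(n,k)}\,n^{-1/2}\le\mathcal E_p(n,k)\le C\,e^{-cG(n,k)}\,n^{-1/2}.$$

*Algorithm 1 attains both upper bounds without knowing $k$ or $p$.*

*Proof.* The upper bounds are Theorems 3 and 5. Proposition 7 with $r=1$ gives

$$\mathcal E_p(n,k)\ge n^{-1/p}/24\qquad(1\le p\le2).\tag{7}$$

(i) Choose $0<\gamma\le1/8$ with $\gamma^{-(1/p-1/2)}\sqrt{p-1}/8\ge e$. Put $K=k-3$ and $j=\lfloor\gamma K\rfloor$. If $j=0$, then $k$ is bounded in terms of $p$ and (7) suffices. Otherwise $\gamma^{-j}\le N\le2^K\le n$. Theorem 8 gives $\mathcal E_p\ge2^{-16}K^{-8}e^jn^{-1/p}$, which has the required form.

(ii) Write $\Lambda=\log n$. If $n$ is bounded or $k<9\Lambda$, then $G$ has order $\Lambda$ and (7) suffices. Otherwise put $K=\min\{k-3,\lceil e^{\sqrt\Lambda}\rceil\}$, so that $8\Lambda\le K\le n$. Let $j\ge1$ be the largest integer with $j\le K/8$ and $\binom Kj\le n$.

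Since $\binom K{\lfloor K/8\rfloor}\ge8^{\Lambda-1}>n$, maximality gives $\binom K{j+1}>n$, and hence $N>n/K$. Theorem 8 yields

$$\mathcal E_p\ge2^{-16}K^{-9}\big(\sqrt{p-1}/8\big)^jn^{-1/2}.$$

From $8^j\le(K/j)^j\le n$ we obtain first $j\le\Lambda$, and then $j\le\Lambda/\log(K/\Lambda)=O(G)$. Also $\log K\le\sqrt\Lambda+1=O(G)$. ∎

**Corollary 11.** *Let $k=k(n)\ge3$ and $n\to\infty$. Then $\mathcal E_1(n,k)=n^{-1+o(1)}$ if and only if $k/\log n\to0$, and $\mathcal E_1(n,k)=n^{-1/2+o(1)}$ if and only if $k/\log n\to\infty$.*

*Proof.* A stable rule errs by at most $11$ on a leaf, so $\mathcal E_p^p/11\le\mathcal E_1\le\mathcal E_p$ for $1<p<2$. These quantities are non-decreasing in $k$.

If $k=o(\log n)$, apply Theorem 3 and (7). If $k\ge\alpha\log n$ along a subsequence, with $0<\alpha\le1$, then Theorem 10(i) with $p=3/2$ gives $\mathcal E_1\ge n^{-1+\Omega(\alpha)}$ for large $n$ in that subsequence.

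If $k/\log n\to\infty$, then $G=o(\log n)$, so $n^{-p/2-o(1)}\le\mathcal E_1\le n^{-1/2}$ for every $p\in(1,2)$. If $k=O(\log n)$ along a subsequence, Theorem 5 gives $\mathcal E_1\le n^{-1/2-\Omega(1)}$ there. ∎

### 5.2 Non-Adaptive Estimators at Fixed Depth

Table 1 collects the rates for fixed depth. Take $r=\lfloor(k-1)/2\rfloor$ in Proposition 7 and Theorem 9. Their lower bounds then hold for budgets $nd$ up to a constant multiple of $d^{\lceil k/2\rceil}$, the order at which exact computation becomes possible.

**Table 1.** Worst-case $\ell_1$ error relative to $V_k(v)$, for fixed $k\ge3$, unrestricted $d$ and a budget of $nd$ evaluations.

| Estimator | Mean absolute error | RMSE |
|---|---|---|
| Independent permutations | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| Algorithm 1 | $O(n^{-1}\log^kn)$ | $\Theta(n^{-1/2})$ |
| Best permutation rule, any weights | $\Theta(n^{-1})$ | $\Theta(n^{-1/2})$ |
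| Median of five extrapolated rules | $\Theta(n^{-1})$ | $\Theta(n^{-1})$ |
| Best non-adaptive estimator | $\Theta(n^{-1})$ | $\Theta(n^{-1})$ |

## 6. Conclusion

On tree ensembles, well-chosen permutations improve on the Monte Carlo rate in $L^p$ for $1\le p<2$, with no dependence on the number of features. For stable rules, the gain in mean absolute error is a factor $n^{1/2-o(1)}$ at depth $o(\log n)$, and smaller than every power of $n$ once the depth outgrows $\log n$. Comparing variances cannot reveal this gain, since Algorithm 1 has exactly the variance of Monte Carlo.

The results have several limits. The constants in the exponents of Theorem 10 do not match, and for $p=1$ and growing depth we prove only the coarser bounds of Theorem 3 and Corollary 11. The lower bound in terms of depth concerns stable rules, so it does not restrict surrogate fitting. Adaptive choice of coalitions is outside all of our lower bounds. Finally, the constants are worst-case, and experiments are needed to find the sample sizes at which the faster rates appear in practice.

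## Appendix A. Proof of Theorem 5

**Lemma 12.** *Let $f$ be the indicator of $[0,t)$ or $[t,1)$, with $t$ a dyadic rational. For $0<\delta<1/2$,*

$$\|\hat f\|_{2-\delta}\le1+2e^{-1/(5\delta)}.$$

*Proof.* Put $\mu=\int f$ and $y=\mu(1-\mu)=\sum_{h\ne0}\hat f(h)^2$. There are $2^{l-1}$ characters whose last non-zero digit is $l$. Each takes opposite constant values on the two halves of every dyadic interval of length $2^{1-l}$, so its coefficient has modulus at most $2^{-l}$. Hence

$$\sum_{h\ne0}|\hat f(h)|^{3/2}\le\sum_{l\ge1}2^{l-1}2^{-3l/2}<\frac54.$$

Hölder's inequality gives $\sum_{h\ne0}|\hat f(h)|^{2-\delta}\le\varphi(y)$, where $\varphi(y)=y^{1-2\delta}(5/4)^{2\delta}$. The constant coefficient satisfies

$$\mu^{2-\delta}\le\mu^{3/2}=1-\tfrac32\int_\mu^1\sqrt s\,ds\le1-\tfrac32y.$$

Let $y_0=\frac54(2/3)^{1/(2\delta)}$. If $y\ge y_0$, then $\varphi(y)\le\frac32y$. If $y<y_0$, then $\varphi(y)\le\varphi(y_0)=\frac32y_0\le2e^{-1/(5\delta)}$. In both cases $\sum_h|\hat f(h)|^{2-\delta}\le1+2e^{-1/(5\delta)}$. Taking the root preserves this bound. ∎

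*Proof of Theorem 5.* Suppose $g$ requires $a$ features to precede $i$ and $b$ to follow it, where $a+b=\kappa-1$. Then $\int g=a!\,b!/\kappa!\le1/\kappa$, so (1) gives

$$\|\operatorname{Err}(g)\|_{L^p}\le(\kappa n)^{-1/2}.\tag{8}$$

*Truncation.* Let $g_m\le g$ indicate that the required strict inequalities already hold between the keys truncated to $m$ digits. Write $\theta_-$ and $\theta_+$ for the endpoints of the dyadic interval of length $2^{-m}$ containing $\theta$. Then

$$\int(g-g_m)^2=\int_0^1\big(\theta^a(1-\theta)^b-\theta_-^a(1-\theta_+)^b\big)d\theta\le2^{1-m}.$$

Indeed, the integrand is at most $(\theta_+^a-\theta_-^a)+((1-\theta_-)^b-(1-\theta_+)^b)$, and each of these two differences telescopes over the intervals.

*The Walsh norm.* Split $g_m$ according to the dyadic interval containing $x_i$. Each of the $2^m$ terms is a product, over distinct coordinates, of the indicator of that interval and $\kappa-1$ functions covered by Lemma 12. Walsh norms multiply over distinct coordinates, so (2) and Lemma 12 give

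$$\|\hat g_m\|_{2-\delta}\le2^m\exp\big(2\kappa e^{-1/(5\delta)}\big).$$

Apply Lemma 2 to $g_m$ and (1) to $g-g_m$. Since $1/(2-\delta)\ge\frac12+\frac\delta4$,

$$\|\operatorname{Err}(g)\|_{L^{2-\delta}}\le n^{-1/2}\Big(2^mn^{-\delta/4}\exp\big(2\kappa e^{-1/(5\delta)}\big)+2^{(1-m)/2}\Big).\tag{9}$$

*Choice of parameters.* Put $\Lambda=\log n$, $x=\kappa/\Lambda$ and $D=\max\{100,\,2/(2-p)\}$. Choose

$$\delta=\frac1{D\log(2+x)},\qquad m=\Big\lceil\frac\delta{12}\log_2n\Big\rceil.$$

Then $\delta<1/2$ and $2-\delta\ge p$. We also have $16Dx\log(2+x)\le16D(2+x)^2\le(2+x)^{D/5}$, which gives $2\kappa e^{-1/(5\delta)}\le\delta\Lambda/8$. So (9) becomes

$$\|\operatorname{Err}(g)\|_{L^p}\le4n^{-1/2-\delta/24}=4n^{-1/2}\exp\Big(-\frac{\Lambda}{24D\log(2+\kappa/\Lambda)}\Big).\tag{10}$$

Let $W=\max\{\Lambda/\log(2+\kappa/\Lambda),\ \log\kappa\}$. By (8) and (10), the error is at most $4n^{-1/2}e^{-W/(24D)}$.

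Since $\kappa\le k$, we have $W\ge\Lambda/\log(2+k/\Lambda)$. We also have $W\ge\sqrt\Lambda/3$: either $\log\kappa\ge\sqrt\Lambda$, or $\log(2+\kappa/\Lambda)\le\log(3\kappa)\le3\sqrt\Lambda$. Hence $G(n,k)\le4W$, and the theorem holds with $c_p=1/(96D)$. ∎
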